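\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Own}{\mathrm{Own}}
\newcommand{\Cross}{\mathrm{Cross}}
\newcommand{\Gain}{\mathrm{Gain}}

\title{The Cost of Censorship-Proof Bookkeeping\\ in Blockchain Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the participation games of Chaidos, Kiayias and Markakis, a blockchain either records who contributed, or records only whether progress was made and thereby invites free riding. We study the range in between, when the record is compiled by an aggregator who can omit contributions. Suppose that $m$ players are eligible in expectation, each independently with probability at most $1/2$, that a task costs $\beta$, and that progress has no inherent value. Rewards lie in $[0,r]$ and are computed from a record of $b$ bits. Let $\kappa=\beta m/(rb)$.

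We require that contributing remains a best response when up to a fraction $\gamma\le 1/3$ of the stake is offline, and that no coalition of the aggregator with contributors gains from an omission. We prove that the expected expenditure is then $\Omega(\beta m(1+\kappa+\gamma\kappa^2))$, even if the aggregator receives arbitrary inclusion fees. Without fees, this forces $r=\Omega(\beta\gamma^{1/3}(m/b)^{2/3})$. The limit on information alone accounts only for the term $\kappa$ and the exponent $1/2$.

An explicit fee-free scheme matches both bounds up to constant factors, apart from the cost of running the software. It uses public randomness revealed after the tasks are done. It needs large $m$, a progress threshold of at most $m/2$, $b\ge 2\log_2 m+O(1)$, and $r$ at least a constant factor above the least value feasible without fees.
\end{abstract}

\section{Introduction}

Chaidos, Kiayias and Markakis \cite{CKM} model an epoch of a permissionless blockchain as a \emph{participation game}. Users decide whether to run the protocol, a lottery makes some of them eligible, and the chain makes progress if at least $k$ eligible users complete a costly task. Their analysis exposes a tension between incentives and bookkeeping. If the chain lists the contributors, a reward comparable to the costs sustains full participation, even when many users are absent. However, primitives such as compact certificates \cite{Micali} are useful precisely because they avoid this list. If the chain records only whether progress was made, an eligible user can \emph{retract}, that is, skip the task and still collect. She then works only for the chance of being pivotal. When the expected committee size $m$ is at least $2k$, full participation needs a reward exponential in $m$.

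A short summary of the contributions can do much better. For instance, the protocol can split the players into random teams, pair the teams, and record which team in each pair contributed more. Such a comparison works whether or not part of the network is down. Its weakness is that every player now wants her opponents' contributions to disappear. The record is compiled by an \emph{aggregator}, such as a block proposer, who cannot forge a contribution but can leave one out, and who can be paid to do so. The reward rules of \cite{CKM} do not have this weakness, since under them nobody benefits from a missing contribution. This leads to two questions.

\begin{quote}
\emph{Q1: How much must a protocol spend if it keeps only $b$ bits, must tolerate absent users, and must not make censorship profitable?}
\smallskip

\emph{Q2: How large must an individual reward be, and can anything improve on auditing about $b$ random contributions?}
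\end{quote}

\subsection{Contribution}

In Section~\ref{sec:model} we extend the game with retraction to arbitrary records of $b$ bits. As in the analysis of that game in \cite{CKM}, progress has no inherent value. We allow unequal selection probabilities, each at most $1/2$. If a task costs $\beta$ and rewards lie in $[0,r]$, the relevant parameter is
\[
\kappa=\frac{\beta m}{rb}.
\]
Random audits need $\kappa=O(1)$, so large $\kappa$ is the regime in which players have to be evaluated in groups.

Our main result, in Section~\ref{sec:lower}, is a lower bound. A censorship-proof scheme that tolerates the absence of a fraction $\gamma\le1/3$ of the stake must spend
\[
\Omega\big(\beta m\,(1+\kappa+\gamma\kappa^2)\big).
\]
The term $\kappa$ follows from a familiar information argument. The term $\gamma\kappa^2$ is new. It holds even if the protocol pays the aggregator for including contributions, provided that these fees are counted as expenditure. The proof rests on an inequality for maps on the Boolean cube (Theorem~\ref{thm:ineq}). For rewards in $[0,1]$ computed from $b$ bits, the total influence of the contributors on their own rewards and their total influence on each other's rewards satisfy
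\[
\Own\le\max\big\{20\,b,\ 5\,b^{2/3}\,\Cross^{1/3}\big\}.
\]

In Section~\ref{sec:upper} we match the lower bound, under the conditions of Theorem~\ref{thm:upper}, with a scheme in which every reward is nondecreasing in the set of contributors. Table~\ref{tab:overview} summarizes the outcome. Either requirement alone is free up to a constant factor, but together they \emph{square} the overhead. Without fees, the least reward is of order $\beta(m/b)^{2/3}$, strictly between the $\beta(m/b)^{1/2}$ of team comparisons and the $\beta m/b$ of audits. Section~\ref{sec:universal} treats universal payments. We have not optimized constants, and the results should be read as asymptotic.

\begin{table}[tbp]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Requirements & Least expenditure$/(\beta m)$ & Least reward$/\beta$, no fees\\ \hline
Tolerates $\gamma=1/3$ only & $1+\kappa$ & $(m/b)^{1/2}$\\ \hline
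Censorship-proof only ($\gamma=0$) & $1+\kappa$ & $(m/b)^{1/2}$\\ \hline
Both & $1+\kappa^2$ & $(m/b)^{2/3}$\\ \hline
\end{tabular}
\caption{Optimal values up to constant factors, for schemes with public randomness, when running the software is free, $m$ is large, $k\le m/2$ and $2\log_2m+76\le b\le m$. The expenditure is attained once $r/\beta$ exceeds a constant multiple of the last column.}
\label{tab:overview}
\end{center}
\end{table}

\subsection{Related work}

Zhang \cite{Zhang} determines the cheapest rewards in a variant of \cite{CKM} where the task cost is paid before selection and individual contributions can be verified. Bahrani, Neuder and Weinberg \cite{BNW} design payments for procuring proofs when some provers are adversarial. Their payments depend on the full vector of deliveries. Neither work bounds the size of the record.

The closest lower bounds we know are due to Sugaya and Wolitzky \cite{SW}. They show that the per-capita capacity of the monitoring channel limits incentives in large groups, both in repeated games and in static problems with bounded rewards. The exponent $1/2$ in Table~\ref{tab:overview} is also that of classical random access codes \cite{ANTV,ALMO}. Lemma~\ref{lem:info} is an argument of this kind (see also \cite{RZ}), and we regard the first row of the table as a benchmark. Since that row is attainable, no argument based only on the amount of information can give the last row. Li and Yang \cite{LY} study a principal who chooses a finite partition of performance data, and find that group evaluation emerges as monitoring becomes expensive.

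It is classical that relative performance evaluation filters out common shocks \cite{LR,Holm} and that it encourages sabotage \cite{Lazear}. In our setting an outage is a common shock and censorship is sabotage. Our result quantifies the conflict when monitoring is limited to $b$ bits. In blockchains, Yeo and Zhang \cite{YZ} study censorship motivated by rewards, and discuss making the total reward increase with participation. Other protocols pay for each included vote \cite{Crystal} or scale payouts with total participation \cite{Cobra}. Our model permits both remedies.

The smoothing step in the proof of Theorem~\ref{thm:ineq} uses the exponential mechanism of McSherry and Talwar \cite{MT}, analyzed as one analyzes a Gibbs posterior \cite{Catoni}. It was suggested by random low-diameter partitions of metric spaces \cite{Bartal}. We also use the Margulis--Russo formula \cite{OD}. We are not aware of an earlier statement of the inequality itself.

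\section{A model for participation games with compact records}
\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of players. We keep the parameters of the game with retraction in \cite{CKM}, with inherent value $v=0$.
\begin{itemize}
\item Player $i$ is eligible with probability $q_i\in(0,1/2]$, independently of the others. We think of $q_i$ as her stake, and write $m=\sum_iq_i$ and $q_{\min}=\min_iq_i$.
\item Participating costs $\alpha\ge0$. An eligible participant pays a further $\beta>0$ if she completes her task.
\item The players choose simultaneously among three strategies: abstain, participate and contribute if eligible, or participate and retract if eligible.
\item Let $S$ be the set of eligible players who contribute. Progress is made if $|S|\ge k$.
\end{itemize}
We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$, and write $a^+=\max\{a,0\}$.

\begin{definition}
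A \emph{scheme with $b$ bits and cap $r$}, where $b,r>0$, has a \emph{beacon} $\omega$. This is a public random variable with finitely many values, independent of $S$ and revealed after the tasks are done. For each value of $\omega$, the scheme specifies:
\begin{itemize}
\item a \emph{record} $Z(S)$, taken from a prefix-free set of binary strings of length at most $b$;
\item a \emph{reward} $t_i(z)\in[0,r]$ for every player $i$ and record $z$, which $i$ collects if she participated and was eligible;
\item a \emph{fee} $\varphi(S)\ge0$ for the aggregator, which may depend on $S$ arbitrarily and is not capped.
\end{itemize}
We write $F_i(S)=t_i(Z(S))$ and suppress $\omega$. The scheme is \emph{fee-free} if $\varphi=0$.
\end{definition}

Thus an abstainer has utility $0$, and a participant who is not eligible has utility $-\alpha$. An eligible participant has utility $F_i(S+i)-\alpha-\beta$ if she contributes and $F_i(S-i)-\alpha$ if she retracts.

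\paragraph{Example.} The basic game of \cite{CKM} records $S$, and has $F_i(S)=r$ when $i\in S$ and $|S|\ge k$. Their game with retraction has $b=1$, and $F_i(S)=r$ when $|S|\ge k$. All other payments are zero. In the latter game, contributing raises the expected reward by $r\Pr[|S-i|=k-1]$. If everybody contributes and $k\le m/2$, this is at most $re^{-\Omega(m)}$ by the Chernoff bound.

\subsection{Equilibrium constraints}

An \emph{outage} is a vector $u\in[0,1]^n$, under which each player $j$ is independently absent with probability $u_j$. Its \emph{size} is $\sum_jq_ju_j/m$. If all players who are present choose to contribute, the set of contributors is a random set $S_u$ that contains each $j$ independently with probability $q_j(1-u_j)$. A number $u\in[0,1]$ stands for the \emph{uniform} outage $(u,\dots,u)$. Throughout, $0\le\gamma\le1/3$.

\begin{definition}
A scheme is \emph{$\gamma$-resilient} if contributing is a best response under every outage $u$ of size at most $\gamma$. That is, for every such $u$ and every $i$,
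\begin{align}
\E\big[F_i(S_u+i)-F_i(S_u-i)\big]&\ge\beta,\label{eq:IC}\\
q_i\big(\E\, F_i(S_u+i)-\beta\big)&\ge\alpha.\label{eq:IR}
\end{align}
The \emph{expenditure} of a scheme is $W=\E\big[\varphi(S_0)+\sum_{i\in S_0}F_i(S_0)\big]$.
\end{definition}

Expectations include the beacon. Constraint \eqref{eq:IC} rules out retraction and \eqref{eq:IR} rules out abstention. For $\gamma=0$ they say that the all-in profile is a Nash equilibrium.

\subsection{Censorship constraints}

After seeing the beacon, the aggregator can compute the record from a subset of $S$. Contributors who would benefit can offer her their gains.

\begin{definition}
A scheme is \emph{censorship-proof} if, for all $\omega$, $S$ and $j\in S$,
\begin{equation}\label{eq:CP}
\varphi(S)-\varphi(S-j)\ \ge\ \sum_{i\in S-j}\big(F_i(S-j)-F_i(S)\big)^+ .
\end{equation}
It is \emph{monotone} if it is fee-free and every $F_i$ is nondecreasing in $S$, for all $\omega$.
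\end{definition}

Without fees, \eqref{eq:CP} says that no contributor gains from the omission of another. Monotone schemes are censorship-proof, and in them no coalition gains from omitting any set of contributions. Both schemes in the example are monotone.

\begin{remark}
The record stands for everything about $S$ on which rewards depend. If the aggregator hands out individual receipts, such as inclusion proofs, these count towards $b$. We do not count a cryptographic proof that the record was computed from genuine contributions, and we assume that contributions cannot be added once the beacon is known. Finally, \eqref{eq:CP} is imposed for each value of the beacon. A protocol that can bind the aggregator to $S$ before the beacon is revealed needs less, and our quadratic bound does not cover it.
\end{remark}

\section{A lower bound for censorship-proof schemes}
\label{sec:lower}

Recall that $\kappa=\beta m/(rb)$, and let $\Gamma=1+\kappa+\gamma\kappa^2$.

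\begin{theorem}[Lower bound]\label{thm:lower}
Every $\gamma$-resilient scheme with $b$ bits and cap $r$ satisfies:
\begin{itemize}
\item[(i)] $W\ge n\alpha+\beta m$;
\item[(ii)] $W\ge\beta m\kappa/16$, if $\kappa\ge8$;
\item[(iii)] $W\ge\gamma\beta m\kappa^2/2304$, if $\kappa\ge48$ and the scheme is censorship-proof.
\end{itemize}
In particular, a censorship-proof $\gamma$-resilient scheme has $W\ge(n\alpha+\beta m\Gamma)/7000$.
\end{theorem}

The idea behind (iii) is as follows. A short record can motivate the players only if each contribution has a large effect on the rewards of others. Censorship-proofness makes these effects positive, or else charges them to the fee. They cannot cancel, so they accumulate in the total payment as participation rises from $1-\gamma$ to $1$.

\subsection{Own influence and cross influence}

Let $S$ contain each $j$ independently with probability $p_j\le1/2$. For a map $G:2^N\to\mathbb R^n$, define
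\[
\Own(G)=\E\sum_{j\in S}\big(G_j(S)-G_j(S-j)\big),\qquad
\Cross(G)=\E\sum_{j\in S}\ \sum_{i\in S-j}\big|G_i(S)-G_i(S-j)\big| .
\]
The next two statements involve no game and no beacon. In both, $Z$ maps $2^N$ into a finite prefix-free set $\mathcal Z$ of binary strings, its expected length satisfies $\E|Z(S)|\le b$, and $F(S)=t(Z(S))$ for some $t:\mathcal Z\to[0,1]^n$.

\begin{lemma}\label{lem:info}
For every $0<\lambda\le1/4$, we have $\Own(F)\le b/\lambda+4\lambda\,\E\sum_{i\in S}F_i(S)$.
\end{lemma}

\begin{theorem}\label{thm:ineq}
For every $0<\lambda\le1/4$, we have
\[
\Own(F)\le\frac{3b}{\lambda}+2\lambda^2\,\Cross(F).
\]
Consequently, $\Own(F)\le\max\{20b,\ 5b^{2/3}\Cross(F)^{1/3}\}$.
\end{theorem}

For a scheme and a uniform outage $u$, let $\Own_u$ and $\Cross_u$ be these quantities for its reward map $F$ and $S=S_u$, averaged over the beacon. Let
\[
\Gain_u=\E\sum_{j\in S_u}\ \sum_{i\in S_u-j}\big(F_i(S_u-j)-F_i(S_u)\big)^+ .
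\]

\begin{lemma}\label{lem:budget}
Every scheme satisfies $\int_0^\gamma\Cross_u\,du\le W+3\int_0^\gamma\Gain_u\,du$. Every censorship-proof scheme satisfies $\int_0^\gamma\Cross_u\,du\le2W$.
\end{lemma}

We prove these three statements in Section~\ref{sec:support}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\E\sum_{i\in S_0}F_i(S_0)=\sum_iq_i\,\E F_i(S_0+i)$, part (i) follows by summing \eqref{eq:IR}. By \eqref{eq:IC}, every uniform outage $u\le\gamma$ satisfies
\begin{equation}\label{eq:own}
\Own_u=\sum_j(1-u)q_j\,\E\big[F_j(S_u+j)-F_j(S_u-j)\big]\ge(1-u)\beta m .
\end{equation}

For (ii), apply Lemma~\ref{lem:info} to $F/r$ for each value of the beacon, with $u=0$ and $\lambda=2/\kappa$, and average. As $rb=\beta m/\kappa$, we get
\[
\beta m\le\frac{rb}\lambda+4\lambda W=\frac{\beta m}2+\frac{8W}\kappa .
\]

For (iii), apply the first inequality of Theorem~\ref{thm:ineq} in the same way, with $\lambda=12/\kappa$. For every $u\in[0,\gamma]$, it gives $\beta m/2\le\Own_u\le\beta m/4+288\,\Cross_u/\kappa^2$. Hence
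\begin{equation}\label{eq:cross}
\Cross_u\ge\frac{\beta m\kappa^2}{1152}\qquad\text{for all }u\in[0,\gamma].
\end{equation}
Integrating and using Lemma~\ref{lem:budget} proves (iii).

For the last assertion, if $\kappa\ge48$ we average the three bounds. Otherwise $\Gamma\le817$ and (i) suffices.
\end{proof}

\begin{corollary}\label{cor:reward}
Every fee-free, censorship-proof, $\gamma$-resilient scheme with $b$ bits has cap $r=\Omega(r^*)$, where
\[
r^*=\frac{\alpha}{q_{\min}}+\beta\Big(1+(m/b)^{1/2}+\gamma^{1/3}(m/b)^{2/3}\Big).
\]
Only the last term requires censorship-proofness.
\end{corollary}
\begin{proof}
By \eqref{eq:IR}, $r\ge\alpha/q_{\min}+\beta$. Without fees, $W\le mr$. Parts (i) and (ii) then give $r=\Omega(\beta\kappa)$, that is, $r^2=\Omega(\beta^2m/b)$. Parts (i) and (iii) give $r=\Omega(\beta\gamma\kappa^2)$, that is, $r^3=\Omega(\gamma\beta^3m^2/b^2)$.
\end{proof}

A scheme that spends less than Theorem~\ref{thm:lower}(iii) demands is far from being immune to censorship. Under some outage, omitting a single contribution is on average worth $\Omega(\kappa^2)$ times the cost of a task to the contributors who benefit.

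\begin{corollary}\label{cor:bribe}
Let $\gamma>0$ and $\kappa\ge48$. If a $\gamma$-resilient scheme has $W\le\gamma\beta m\kappa^2/2304$, then $\Gain_u/m\ge\beta\kappa^2/6912$ for some uniform outage $u\le\gamma$.
\end{corollary}
\begin{proof}
Inequality \eqref{eq:cross} did not use censorship-proofness. Combine it with the first part of Lemma~\ref{lem:budget}.
\end{proof}

\begin{remark}
The proofs use only uniform outages, and under these they use the length of the record and constraint \eqref{eq:CP} only in expectation. Also, Corollary~\ref{cor:reward} survives the introduction of penalties for eligible participants, with $r$ replaced by the largest reward plus the largest penalty. Indeed, adding a positive constant to all $t_i$ preserves \eqref{eq:IC}, \eqref{eq:IR} and \eqref{eq:CP}. The bound on expenditure does rely on payments being nonnegative.
\end{remark}

\subsection{Supporting proofs for Theorem~\ref{thm:lower}}
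\label{sec:support}

We begin with two observations. Let $x_j$ be the indicator of $j\in S$, and let $\xi_j=(x_j-p_j)/(1-p_j)$. Conditioned on $S-j=T$, both $\xi_jG_j(S)$ and $x_j(G_j(S)-G_j(S-j))$ have expectation $p_j(G_j(T+j)-G_j(T))$. Therefore
\begin{equation}\label{eq:ibp}
\Own(G)=\E\,\langle\xi,G(S)\rangle\qquad\text{for every }G:2^N\to\mathbb R^n.
\end{equation}

Next, fix $0<\lambda\le1/4$. For $g\in[-1,1]^n$, let
\[
\Psi(g,S)=\lambda\langle\xi,g\rangle-4\lambda^2\sum_{i\in S}|g_i| .
\]
Put $a_i=\lambda g_i/(1-p_i)$. Then $|a_i|\le1/2$ and $a_i^2\le4\lambda^2|g_i|$. Since $a-a^2\le\ln(1+a)$ for $|a|\le1/2$, we have $\Psi(g,S)\le\sum_i\big(x_i\ln(1+a_i)-p_ia_i\big)$. By independence, every fixed $g$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{\Psi(g,S)}\le\prod_i(1+p_ia_i)\,e^{-p_ia_i}\le1 .
\end{equation}

Below we write $Z$ for $Z(S)$, and $w(z)=2^{-|z|}$. Kraft's inequality gives $\sum_{z\in\mathcal Z}w(z)\le1$, and the bound on the expected length gives $\E\ln w(Z)\ge-b$.

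\begin{proof}[Proof of Lemma~\ref{lem:info}]
By \eqref{eq:mgf},
\[
\E\big[w(Z)\,e^{\Psi(t(Z),S)}\big]\le\sum_zw(z)\,\E\,e^{\Psi(t(z),S)}\le1 .
\]
Jensen's inequality gives $\E\,\Psi(F(S),S)\le b$. Now use \eqref{eq:ibp} and divide by $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
We replace the true record by a random record that pays the contributors similar amounts. Let $\eta=4\lambda^2\le1/4$. For $T\subseteq N$ and $y,z\in\mathcal Z$, let
\[
d_T(y,z)=\sum_{i\in T}|t_i(y)-t_i(z)| .
\]
For every set $T$, define a distribution $\pi_T$ on $\mathcal Z$ and a smoothed reward vector $H(T)$ by
\[
\pi_T(y)\propto w(y)\,e^{-\eta\,d_T(y,Z(T))},\qquad H(T)=\sum_y\pi_T(y)\,t(y).
\]
The normalizing sum of $\pi_S$ contains the term $w(Z)$, so
\begin{equation}\label{eq:gibbs}
w(Z)\,\pi_S(y)\le w(y)\,e^{-\eta\,d_S(y,Z)} .
\end{equation}
Given $S$, draw $Y$ from $\pi_S$. As $\Own(F)=\Own(F-H)+\Own(H)$, it suffices to bound these two terms.

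\medskip\noindent\emph{Step 1: $Y$ is close to $Z$.} By \eqref{eq:gibbs}, $\E[w(Z)e^{\eta d_S(Y,Z)}]\le\sum_yw(y)\le1$. Jensen's inequality gives
\begin{equation}\label{eq:close}
\eta\,\E\,d_S(Y,Z)\le b .
\end{equation}

\medskip\noindent\emph{Step 2: the term $\Own(F-H)$.} By \eqref{eq:gibbs}, the choice of $\eta$, and \eqref{eq:mgf},
\begin{align*}
\E\Big[w(Z)^2\,e^{\lambda\langle\xi,\,t(Z)-t(Y)\rangle}\Big]
&\le\E\sum_yw(Z)\,w(y)\,e^{\Psi(t(Z)-t(y),\,S)}\\
&\le\sum_{y,z}w(z)\,w(y)\,\E\,e^{\Psi(t(z)-t(y),\,S)}\ \le\ 1 .
\end{align*}
Jensen's inequality gives $\lambda\,\E\langle\xi,t(Z)-t(Y)\rangle\le2b$. Since $\E[t(Y)\mid S]=H(S)$, identity \eqref{eq:ibp} yields
\begin{equation}\label{eq:residual}
\Own(F-H)\le2b/\lambda .
\end{equation}

\medskip\noindent\emph{Step 3: the term $\Own(H)$.} Fix $S$ and $j\in S$, and let $T=S-j$. The distributions $\pi_S$ and $\pi_T$ differ both in the distance used and in the center. We pass between them through
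\[
\pi'(y)\propto w(y)\,e^{-\eta\,d_T(y,Z(S))} .
\]

First we change the distance. Let $a_j(y)=|t_j(y)-F_j(S)|\in[0,1]$. Then $\pi'(y)=\pi_S(y)e^{\eta a_j(y)}/M$, where
\[
1\le M=\E_{\pi_S}e^{\eta a_j}\le1+2\eta\,\E_{\pi_S}a_j .
\]
In particular $\pi'\ge\pi_S/M$ pointwise. As $0\le t_j\le1$,
\begin{equation}\label{eq:move1}
\E_{\pi_S}t_j-\E_{\pi'}t_j\le1-1/M\le2\eta\,\E_{\pi_S}a_j .
\end{equation}

Next we change the center. Let $f(y)=d_T(y,Z(T))-d_T(y,Z(S))$. By the triangle inequality,
\[
|f(y)|\le c_j:=d_T(Z(S),Z(T))=\sum_{i\in S-j}|F_i(S)-F_i(S-j)| .
\]
The distributions $\nu_s\propto\pi_Te^{sf}$ satisfy $\nu_0=\pi_T$ and $\nu_\eta=\pi'$. The derivative of $\E_{\nu_s}t_j$ with respect to $s$ is the covariance of $t_j$ and $f$ under $\nu_s$. Their standard deviations are at most $1/2$ and $c_j$, so
\begin{equation}\label{eq:move2}
\E_{\pi'}t_j-\E_{\pi_T}t_j\le\eta\,c_j/2 .
\end{equation}

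The left sides of \eqref{eq:move1} and \eqref{eq:move2} add up to $H_j(S)-H_j(S-j)$. Moreover, $\sum_{j\in S}a_j(y)=d_S(y,Z)$ and $\E\sum_{j\in S}c_j=\Cross(F)$. Summing over $j\in S$, taking expectations and using \eqref{eq:close}, we obtain
\[
\Own(H)\le2\eta\,\E\,d_S(Y,Z)+\frac\eta2\,\Cross(F)\le2b+2\lambda^2\,\Cross(F).
\]
Together with \eqref{eq:residual} and $2b\le b/\lambda$, this proves the first inequality of the theorem. For the second, take $\lambda=(b/\Cross(F))^{1/3}$ if $\Cross(F)\ge64b$, and $\lambda=1/4$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Let $Q:2^N\to[0,\infty)$, possibly depending on the beacon. The expectation $\E\,Q(S_u)$ is multilinear in the probabilities $p_j=(1-u)q_j$, with partial derivatives $\E[Q(S_u+j)-Q(S_u-j)]$. This gives the Margulis--Russo formula
\[
D_Q(u):=\E\sum_{j\in S_u}\big(Q(S_u)-Q(S_u-j)\big)=-(1-u)\,\frac{d}{du}\,\E\,Q(S_u).
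\]
Since $Q\ge0$, it follows that
\begin{equation}\label{eq:russo}
\int_0^\gamma\frac{D_Q(u)}{1-u}\,du=\E\,Q(S_0)-\E\,Q(S_\gamma)\le\E\,Q(S_0).
\end{equation}

Take $P(S)=\sum_{i\in S}F_i(S)$. As $F_j(S)\ge0$, for $j\in S$ we have
\[
P(S)-P(S-j)\ge\sum_{i\in S-j}\big(F_i(S)-F_i(S-j)\big).
\]
Every real $a$ equals $|a|-2(-a)^+$, so $D_P(u)\ge\Cross_u-2\,\Gain_u$. By \eqref{eq:russo},
\[
\int_0^\gamma\Cross_u\,du\le\int_0^\gamma\frac{\Cross_u}{1-u}\,du\le\E\,P(S_0)+2\int_0^\gamma\frac{\Gain_u}{1-u}\,du .
\]
The first claim follows from $\E\,P(S_0)\le W$ and $1/(1-u)\le3/2$. If the scheme is censorship-proof, then $\Gain_u\le D_\varphi(u)$ by \eqref{eq:CP}. Applying \eqref{eq:russo} to $\varphi$ bounds the right side by $\E\,P(S_0)+2\,\E\,\varphi(S_0)\le2W$.
\end{proof}

\section{A matching monotone scheme}
\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that $m\ge C$, $k\le m/2$, $b\ge2\log_2m+76$, and
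\begin{equation}\label{eq:feasible}
r\ge C\,(\alpha/q_{\min}+\beta\Gamma).
\end{equation}
Then there is a monotone $\gamma$-resilient scheme with $b$ bits and cap $r$ that pays only when progress is made and has $W\le2n\alpha+C\beta m\Gamma$.
\end{theorem}

If $r\ge Kr^*$, then $\alpha/q_{\min}+\beta\le r/K$, $\beta\kappa\le r/K^2$ and $\beta\gamma\kappa^2\le r/K^3$. So \eqref{eq:feasible} holds once $r$ is a sufficiently large constant multiple of $r^*$. Combining this with Section~\ref{sec:lower} gives the following.

\begin{corollary}[Characterization]\label{cor:char}
Let $m\ge C$, $k\le m/2$ and $b\ge2\log_2m+76$, and consider censorship-proof $\gamma$-resilient schemes with $b$ bits. The least cap of a fee-free scheme is $\Theta(r^*)$. For every cap $r$ above a suitable constant multiple of $r^*$, the least expenditure, with or without fees, is
\[
\Theta\big(n\alpha+\beta m(1+\kappa+\gamma\kappa^2)\big).
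\]
\end{corollary}

\subsection{The staircase scheme}

We pay random teams for exceeding fixed quotas. Since the outage is unknown, the quotas rise gradually from team to team and cover all relevant levels of participation. Typically the early teams pass, the late teams fail, and only a short stretch in between is uncertain. We turn this into a worst-case bound on the record by a cutoff rule that preserves monotonicity. Set
\[
h=\lceil1000\kappa\rceil,\quad B=\Big\lceil\frac{12\kappa b}{h}\Big\rceil,\quad A=\lceil\gamma h\rceil+11,\quad L=AB,\quad\theta=\frac{h^2}m,\quad R=\frac{6\beta m}{Bh}.
\]
A team will have about $h^2$ contributors, and the quota will rise by $h$ over every $B$ teams.

\begin{enumerate}
\item The beacon assigns the players independently. Each joins team $\ell\in\{0,\dots,L-1\}$ with probability $\theta$, and no team with probability $1-L\theta$. The beacon also draws an independent uniform $U\in\{0,\dots,h-1\}$.
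\item Team $\ell$ has the quota
\[
\tau_\ell=h^2+5h-Ah+1+\Big\lfloor\frac{\ell h+U}B\Big\rfloor .
\]
It \emph{passes} if more than $\tau_\ell$ of its members belong to $S$, and \emph{fails} otherwise.
\item The \emph{debt} $\Delta_\ell$ is the sum of $\ell-\ell'$ over all failing teams $\ell'<\ell$. Team $\ell$ is \emph{paid} if it passes and $\Delta_\ell\le144B^2$.
\item If $|S|<k$, the record says so and all rewards are zero. Otherwise the record identifies the set of paid teams. The reward of player $i$ is then $2\alpha/q_i$, plus the bonus $R$ if she is in a paid team. There are no fees.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check that $L\theta\le1$, that is, $ABh^2\le m$. With $c_0=2\cdot10^6$, and using $b\ge76$,
\[
Ah\le\gamma h^2+12h\le c_0\Gamma,\qquad Bh\le12\kappa b+h\le26\kappa b+1 .
\]
If $\kappa b\ge1$, then $ABh^2\le27c_0\Gamma\kappa b=27c_0\Gamma\beta m/r\le m$ by \eqref{eq:feasible}. If $\kappa b<1$, then $\Gamma\le3$ and $ABh^2\le81c_0\le m$. Both hold once $C\ge81c_0$.

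Since $Bh\ge12\kappa b=12\beta m/r$, we have $R\le r/2$. Also $2\alpha/q_i\le r/2$ by \eqref{eq:feasible}, so the cap is respected. Enlarging $S$ can only turn failing teams into passing ones, lower the debts, and bring about progress. Hence the scheme is monotone. By Lemma~\ref{lem:bits} below, it uses at most $b$ bits.

Fix an outage of size at most $\gamma$ and a player $i$. Her contribution never lowers her reward. By Lemma~\ref{lem:pivot} below, it raises her bonus from $0$ to $R$ with probability at least $Bh/(6m)=\beta/R$. This proves \eqref{eq:IC}, and shows that her expected bonus when she contributes is at least $\beta$. The same lemma gives progress with probability at least $3/4$, so the base reward $2\alpha/q_i$ ensures \eqref{eq:IR}.

Finally, a player belongs to a team with probability $L\theta$, independently of her eligibility. Therefore
\[
W\le2n\alpha+mRL\theta=2n\alpha+6\beta m\,Ah\le2n\alpha+6c_0\beta m\Gamma .\qedhere
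\]
\end{proof}

\subsection{Supporting lemmas for Theorem~\ref{thm:upper}}

Both lemmas assume the hypotheses of the theorem. The inequality $L\theta\le1$, checked above, implies $L\le m$, $h\le\sqrt m$ and $\theta\le1/11$.

\begin{lemma}\label{lem:bits}
The records of the staircase scheme can be encoded by strings of a fixed length at most $b$.
\end{lemma}
\begin{proof}
The debt is nondecreasing in $\ell$, and $\Delta_0=0$. Let $\ell^*$ be the last team with $\Delta_{\ell^*}\le144B^2$. The paid teams are exactly the passing teams $\ell\le\ell^*$. They are determined by $\ell^*$, by whether $\ell^*$ passes, and by the set
\[
\{\ell^*-\ell':\ \ell'<\ell^*,\ \ell'\text{ fails}\}.
\]
This is a set of positive integers with sum at most $144B^2$. We count such sets by the standard generating-function bound for partitions. For any $a>0$, their number is at most
\[
e^{144aB^2}\prod_{\delta\ge1}(1+e^{-a\delta})\le\exp\big(144aB^2+1/a\big),
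\]
which equals $e^{24B}$ for $a=1/(12B)$. There are thus at most $1+2Le^{24B}\le4m\,2^{35B}$ records. As $B\le0.012b+1$, the number of bits needed is at most
\[
35B+\log_2m+3\le0.42b+\log_2m+38\le b.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pivot}
Fix a player $i$ and an outage $u$ of size at most $\gamma$, and let $T=S_u-i$. Then $|T|\ge k$ with probability at least $3/4$. With probability at least $Bh/(6m)$, player $i$ receives the bonus under $T+i$ but not under $T$.
\end{lemma}
\begin{proof}
The size $s=|T|$ has mean in $[(1-\gamma)m-1/2,\,m]$ and variance at most $m$. By Chebyshev's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:typical}
(1-\gamma)m-3\sqrt m\le s\le m+3\sqrt m .
\end{equation}
For $m\ge324$ this implies $k\le m/2\le s\le2m$. Fix such a set $T$, so that only the beacon is random.

Let $X_\ell$ be the number of members of $T$ in team $\ell$. It is binomial with mean $\mu=s\theta$, and its variance is at most $\mu\le2h^2$. Thus $|X_\ell-\mu|\le2h$ with probability at least $1/2$. By \eqref{eq:typical} and $h\le\sqrt m$,
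\[
(1-\gamma)h^2-3h\le\mu\le h^2+3h .
\]

Condition on $i$ having a team, and call it $\ell$. Then $\ell h+U$ is uniform on $\{0,\dots,ABh-1\}$. Hence $\tau_\ell$ is uniform on the $Ah$ integers from $h^2+5h-Ah+1$ to $h^2+5h$. The first of these is at most $(1-\gamma)h^2-5h$, so they include all integers within $2h$ of $\mu$. The count $X_\ell$ is independent of $(\ell,U)$. Therefore the event
\begin{equation}\label{eq:pivotal}
X_\ell=\tau_\ell\quad\text{and}\quad|\tau_\ell-\mu|\le2h
\end{equation}
has conditional probability at least $1/(2Ah)$. On this event, team $\ell$ passes under $T+i$ and fails under $T$.

It remains to bound the debt $\Delta_\ell$, which does not depend on whether $i$ contributes. Condition on values of $\ell$, $U$ and $X_\ell$ that satisfy \eqref{eq:pivotal}. For $1\le\delta\le\ell$, the count $X_{\ell-\delta}$ is now binomial with parameters $s-\tau_\ell$ and $\theta/(1-\theta)$. Its mean is
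\[
\mu'=\mu+\frac\theta{1-\theta}\,(\mu-\tau_\ell).
\]
So $|\mu'-\mu|\le2h$, which gives $\mu'\le4h^2$ and $\tau_\ell\le\mu'+4h$. For $\delta\ge10B$ it follows that
\[
\tau_{\ell-\delta}\le\tau_\ell+1-\frac{\delta h}B\le\mu'+5h-\frac{\delta h}B\le\mu'-\frac{\delta h}{2B}.
\]
The Chernoff bound states that a binomial variable with mean $\mu'$ is at most $\mu'-a$ with probability at most $e^{-a^2/(2\mu')}$. Thus team $\ell-\delta$ fails with probability at most $e^{-\delta^2/(32B^2)}$. The function $xe^{-x^2/(32B^2)}$ decreases for $x\ge4B$, so the conditional expectation of $\Delta_\ell$ is at most
\[
\sum_{1\le\delta<10B}\delta+\sum_{\delta\ge10B}\delta\,e^{-\delta^2/(32B^2)}\le50B^2+\int_0^\infty xe^{-x^2/(32B^2)}\,dx=66B^2 .
\]
By Markov's inequality, $\Delta_\ell\le144B^2$ with conditional probability at least $1/2$. Altogether, the probability that the bonus of $i$ depends on her contribution is at least
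\[
\frac34\cdot L\theta\cdot\frac1{2Ah}\cdot\frac12=\frac{3Bh}{16m}\ge\frac{Bh}{6m}.\qedhere
\]
\end{proof}

\paragraph{Discussion and comparison with schemes that allow censorship.}
For $\gamma=0$, Theorem~\ref{thm:upper} gives overhead $O(1+\kappa)$, so censorship-proofness alone does not cause the quadratic term. Resilience alone does not cause it either, as the team comparison from the introduction shows. We give the proof in Appendix~\ref{app:duel}.

\begin{proposition}\label{prop:duel}
There is an absolute constant $C$ such that, if $m\ge C$, $k\le m/2$, $b\ge4$ and $r\ge C(\alpha/q_{\min}+\beta(1+\kappa))$, then some fee-free $\frac13$-resilient scheme with $b$ bits and cap $r$ has $W\le2n\alpha+C\beta m(1+\kappa)$.
\end{proposition}

\section{Compact records with universal payments}
\label{sec:universal}

Under the universal payments of \cite{CKM}, every participant collects $F_i(S)$, whether or not she was eligible. As in their treatment, let $q_i=q$ for all $i$, so that $m=qn$. In the definition of resilience, \eqref{eq:IC} is unchanged and \eqref{eq:IR} becomes
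\begin{equation}\label{eq:IRu}
q\,\E F_i(S_u+i)+(1-q)\,\E F_i(S_u-i)\ge\alpha+q\beta .
\end{equation}
A fee-free scheme now spends $W'=\E\sum_{i\in N}F_i(S_0)$. For their reward rules, the authors of \cite{CKM} show that universal payments cost more. For optimal monotone schemes with large $\kappa$, we can say how much more: the cost of deterring retraction grows by a factor $\Theta(1/q)$.

\begin{corollary}
Let $\kappa\ge48$. Under universal payments, every monotone $\gamma$-resilient scheme with $b$ bits and cap $r$ has
\[
W'=\Omega\big(n\alpha+\beta n(\kappa+\gamma\kappa^2)\big).
\]
Under the hypotheses of Theorem~\ref{thm:upper}, this is attained up to a constant factor.
\end{corollary}
\begin{proof}
Summing \eqref{eq:IRu} gives $W'\ge n\alpha$. Let $W=\E\sum_{i\in S_0}F_i(S_0)$. Parts (ii) and (iii) of Theorem~\ref{thm:lower} did not use \eqref{eq:IR}, so $W=\Omega(\beta m(\kappa+\gamma\kappa^2))$ and $W\ge3\beta m$. By \eqref{eq:ibp}, and by Lemma~\ref{lem:info} with $\lambda=1/8$,
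\[
W-qW'=(1-q)\Own_0\le8rb+W/2 .
\]
Since $8rb=8\beta m/\kappa\le W/4$, we get $W'\ge W/(4q)$. This proves the lower bound.

For the upper bound, use the staircase scheme with base reward $2\alpha$. Lemma~\ref{lem:pivot} gives \eqref{eq:IC} and \eqref{eq:IRu} as before, and $W'\le2n\alpha+nRL\theta=2n\alpha+6\beta n\,Ah$.
\end{proof}

\section{Conclusions and future research}

A record of logarithmic length already reduces the reward needed in the game with retraction from exponential to sublinear in the committee size. We have shown where this improvement stops if the protocol is to tolerate outages and give nobody a reason to censor. Several questions remain.

\begin{enumerate}
\item Our lower bounds allow a beacon, and the staircase scheme needs one. We do not know the optimal expenditure when eligibility is the only source of randomness.
\item With fees, caps between $\beta(m/b)^{1/2}$ and $\beta(m/b)^{2/3}$ are not excluded. Theorem~\ref{thm:lower} applies in this range, but we have no matching scheme there, nor for records shorter than $2\log_2m+76$ bits.
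\item Our constants are large. It would be useful to find the optimal ones, and to optimize the staircase for realistic committee sizes.
\item We consider one epoch with $v=0$. When rewards are settled over many epochs, both the record and the cap can be pooled, but the players may also learn whether they are likely to be pivotal. The resulting trade-off is open.
\end{enumerate}

\appendix

\section{Missing proof from Section~\ref{sec:upper}}
\label{app:duel}

\begin{proof}[Proof of Proposition~\ref{prop:duel}]
We use tournaments in the spirit of \cite{LR}. Set
\[
h=\lceil60\kappa\rceil,\qquad B=\Big\lceil\frac{30\kappa b}h\Big\rceil,\qquad\theta=\frac{h^2}m,\qquad R=\frac{15\beta m}{Bh}\le\frac r2 .
\]
As $b\ge4$, we have $Bh\le45\kappa b+1$. If $\kappa b\ge1$, then $4Bh^2\le184h\beta m/r$. Otherwise $4Bh^2$ is bounded by an absolute constant. In both cases $4Bh^2\le m$ for large $C$, so $2B\theta\le1/2$ and $\theta\le1/4$.

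The beacon places each player independently in each of $2B$ disjoint teams with probability $\theta$. The teams are paired. In each pair the team with more contributors wins, and a fair coin from the beacon breaks ties. The record states whether progress was made and lists the winners, which takes $B+1\le b/2+2\le b$ bits. On progress, the reward of player $i$ is $2\alpha/q_i$, plus $R$ if her team wins. Otherwise it is zero. The cap is respected for $C\ge4$, and a player's own contribution never lowers her reward.

Fix $i$ and an outage $u$ of size at most $\gamma=1/3$. With probability at least $3/4$, the set $T=S_u-i$ satisfies \eqref{eq:typical}, and then $k\le s=|T|\le2m$. Fix such a $T$, and condition on the team of $i$. Let $V$ be the number of members of $T$ in her team minus the number in the opposing team. The characteristic function of $V$ is $(1-2\theta+2\theta\cos x)^s$, which is nonnegative. By Fourier inversion, $0$ is a most likely value of $V$. Its mean is $0$ and its variance is $2s\theta\le4h^2$, so $|V|<3h$ with probability at least $5/9$. Hence $\Pr[V=0]\ge5/(54h)$.

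If $V=0$ and the coin favors the opponents, the contribution of $i$ decides the contest. It therefore raises her expected reward by at least
\[
R\cdot\frac34\cdot2B\theta\cdot\frac5{54h}\cdot\frac12=\frac{5RBh}{72m}\ge\beta .
\]
This is \eqref{eq:IC}, and \eqref{eq:IR} follows from the base reward as in Theorem~\ref{thm:upper}. Finally,
\[
W\le2n\alpha+mR\cdot2B\theta=2n\alpha+30\beta mh\le2n\alpha+1800\,\beta m(1+\kappa).\qedhere
\]
\end{proof}

\end{document}
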